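# The Price of Not Knowing the Gaps in Divisible Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chen and Li (2023), an arm that receives a share $A$ of a renewable resource returns $A\mu_i+A^b\xi$. They show that finite regret is possible for $b>1/2$, and give no gap-dependent lower bound in that range. We determine how far their bound can be improved under Gaussian noise. On each instance, the smallest value that any gap-dependent bound can take is the regret of an informed policy, which knows the $K$ means but not their order. For $1/2<b<1$, we prove that every policy exceeds this benchmark on some instance by a factor of order $K^{(2-2b)^2}$. One algorithm stays within this factor on all instances and at all horizons. Every minimax-optimal policy loses the larger factor $K^{2-2b}$, and we find the whole tradeoff between the two objectives. All of these bounds are tight up to constants depending only on $b$.

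**Keywords:** divisible resource allocation, gap-dependent regret, instance optimality, competitive ratio

## 1. Introduction

Two situations show what a decision maker gains by knowing the shape of her problem.

**Example 1 (One Weak Project).** A fund divides its monthly budget among $K$ projects. All are equally good except one, which is worse by $\Delta$. A manager who knows this backs a random project and leaves only if it disappoints. Her total regret is of order $1/(K\Delta)$.

**Example 2 (One Strong Project).** Now the exceptional project is better by $\Delta$. A manager who knows this searches all the projects as fast as she can. If a share $A$ produces noise of size $A^b$ with $1/2<b<1$, her total regret is of order $K^{2-2b}/\Delta$.

A manager who does not know which situation she faces must search, and in Example 1 the search is wasted. With a divisible resource she can make it cheaper by running it slowly, at the price of delay in Example 2. We show that this conflict determines the cost of not knowing the gaps, over all instances.

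For $1/2<b<1$, Chen and Li (2023) obtain worst-case regret $O(K^{1-b}\sqrt T\log T)$ with one algorithm. With another they obtain a finite bound of order $\sum_i\Delta_i\big(1+(K^{2-2b}/\Delta_i^2)^k\big)$, where $k>1/(2b-1)$ and the $\Delta_i$ are the suboptimality gaps. They ask whether one algorithm can be optimal in both senses. To compare finite bounds, we divide the regret of a policy by that of the best informed policy. We call the largest quotient over all instances the *competitive ratio*.

Our first contribution is the order of the best competitive ratio for every $b\in[0,1]$ (Table 1). For $1/2<b<1$ there are three findings.

1. The best ratio is $\Theta(K^{(2-2b)^2})$. It contains no logarithm and does not depend on the gaps or grow with the horizon.
2. Once the size of the finite regret is counted, no algorithm is optimal in both senses. At $b=3/4$, for example, the best ratio is $K^{1/4}$, while minimax optimality forces $K^{1/2}$.
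3. If the worst-case regret may exceed the minimax rate by a factor $\lambda$, the best ratio has order
$$\max\Big\{K^{(2-2b)^2},\ K^{2-2b}\lambda^{-(2b-1)/(1-b)}\Big\}.$$

Our second contribution is a pair of tools for the upper bound, which has to cover instances with arbitrarily many scales of gaps. Proposition 1 bounds the informed regret from below on every instance. Lemma 2 is a supermartingale inequality for sequential halving. It limits both the chance that a poor arm survives and the chance that all good arms are lost.

**Table 1.** The best competitive ratio, for $T$ at least a constant times $K^3$.

| Noise order | Best ratio | Result |
|---|---|---|
| $0\le b\le 1/2$ | $\Theta(K\log T)$ | Theorem 3 |
| $1/2<b<1$ | $\Theta(K^{(2-2b)^2})$ | Theorems 1 and 2 |
| $1/2<b<1$, minimax-optimal policies only | $\Theta(K^{2-2b})$ | Theorems 1 and 2 |
| $b=1$ | $1$ (as an infimum) | Theorem 3 |

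### 1.1 Related Work

The closest work is Chen and Li (2023), from which we take the model and its divergence decomposition. The idea that small shares buy information cheaply when $b>1/2$ is theirs. Thananjeyan et al. (2021) study best-arm identification with a divisible resource that has diminishing returns. Their cost is elapsed time, so slow exploration has no benefit there. Lattimore et al. (2014) study regret for a divisible resource under a different, Bernoulli, reward model.

Competing with a procedure that knows the instance up to relabeling is an established form of instance optimality (Orlitsky and Suresh, 2015; Afshani et al., 2017). In bandits, such knowledge permits bounded regret (Bubeck et al., 2013). In best-arm identification it leads to gap entropy (Chen et al., 2017; Aronow et al., 2026; Yao et al., 2026). The competitor in those papers must remain correct on all instances, whereas ours has no such obligation.

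Our hard instances are of the kind used to prove regret tradeoffs between arms (Lattimore, 2015) and the impossibility of adapting to the number of optimal arms (Zhu and Nowak, 2020; Ji et al., 2026). Those results concern worst-case rates over classes of ordinary bandit instances. We compare with the informed regret on each individual instance.

Our algorithm builds on median elimination (Even-Dar et al., 2006) and sequential halving (Karnin et al., 2013). Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) show that many good arms make it faster to find one. Their instance-dependent guarantees lose logarithmic factors and do not count the regret of the search. The proof of Proposition 1 swaps two arms before either has been well observed, an idea found in Simchowitz et al. (2017) and Garivier et al. (2019).

## 2. Problem Formulation

There are $K\ge2$ arms with means $\mu\in[0,\infty)^K$. In period $t$ the decision maker chooses shares $A_{ti}\ge0$ that sum to one, and observes
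$$Y_{ti}=A_{ti}\mu_i+A_{ti}^b\,\xi_{ti}.$$
The $\xi_{ti}$ are independent standard Gaussians, as in the lower bounds of Chen and Li. An arm with share zero reveals nothing.

**Policy.** A policy chooses the shares from past observations and its own randomness. It may know $b$, $K$ and the horizon $T$. Our algorithm does not use $T$.

**Regret.** Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\bar\Delta=K^{-1}\sum_i\Delta_i$. The regret and the worst-case regret of a policy $\pi$ are
$$R_\pi(T,\mu)=\mathbb E\sum_{t\le T}\sum_iA_{ti}\Delta_i,\qquad W_T(\pi)=\sup_{\mu\in[0,1]^K}R_\pi(T,\mu).$$

**Competitive Ratio.** Write $\mu_\sigma$ for $\mu$ relabeled by a permutation $\sigma$, and define
$$R^*(T,\mu)=\inf_\pi\max_\sigma R_\pi(T,\mu_\sigma),\qquad \rho_T(\pi)=\sup_{\mu\text{ non-constant}}\frac{R_\pi(T,\mu)}{R^*(T,\mu)}.$$
The policy in the infimum may be tailored to $\mu$ and $T$. Hence every valid regret bound that depends on the instance only through the unordered gaps is at least $R^*$. Also $\rho_T(\pi)\ge1$ for every $\pi$.

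**Notation.** Outside Section 4 and Appendix B, we fix $b\in(1/2,1)$ and put
$$p=2-2b\in(0,1),\qquad q=1/p.$$
The observation $Y_{ti}/A_{ti}$ has variance $A_{ti}^{-p}$. The letters $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line. We write $[m]=\{1,\dots,m\}$, and $\phi,\Phi$ for the standard normal density and distribution function.

A rough calculation explains the exponent. Learning a mean to accuracy $\Delta$ within $\tau$ periods takes a share $(\tau\Delta^2)^{-q}$. The fastest search of all arms therefore lasts $K^p/\Delta^2$ periods. Suppose we search $z$ times more slowly. In Example 2 we lose a factor $z$. In Example 1 the weak project costs $z^{1-q}K^{p-1}/\Delta$, so we lose a factor $K^pz^{1-q}$. The two losses agree at $z=K^{p^2}$.

## 3. Competitive Ratio for $1/2<b<1$

### 3.1 Lower Bound

**Theorem 1.** *Suppose $T\ge CK^2$, and let $\pi$ be any policy.*

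*(i) We have $\rho_T(\pi)\ge cK^{(2-2b)^2}$.*

*(ii) If $W_T(\pi)\le\lambda K^{1-b}\sqrt T$ with $\lambda\ge1$, then $\rho_T(\pi)\ge cK^{2-2b}\lambda^{-(2b-1)/(1-b)}$.*

The hard instances extend the two examples. Fix any $1\le n\le K/2$. Let $\nu$ have $n$ arms of mean $0$ and $K-n$ arms of mean $\Delta$. For an arm $i$ of mean $0$, let $\nu^i$ be the instance in which that mean is raised to $2\Delta$.

**Lemma 1.** *For $0<\Delta\le1$ and all $T$,*
$$R^*(T,\nu)\le \frac{Cn}{K\Delta},\qquad R^*(T,\nu^i)\le\frac{CK^p}{\Delta}.$$

A policy that does well on $\nu^i$ must gather information about arm $i$ under $\nu$. Concavity of $A\mapsto A^p$ turns this requirement into a minimum amount of resource. Appendix A gives the details.

**Remark 1 (Ties).** The ties in $\nu$ are inessential. The function $R_\pi(T,\cdot)$ is continuous, and $R^*(T,\cdot)$ is an infimum of continuous functions. Their quotient is thus lower semicontinuous, and Theorem 1 also holds over instances with distinct means.

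### 3.2 Algorithm for the Whole Tradeoff

The algorithm keeps an *incumbent* arm and runs halving tournaments of doubling length to replace it. A parameter $\alpha\in[0,p]$ controls how much resource a tournament may use. Each tournament opens with rounds of very small shares, in which arms far below the incumbent are removed cheaply.

Let $L=\lceil\log_2K\rceil$ and $\gamma=p^2/2$. Let $\theta\ge1$ be a sufficiently large constant depending only on $b$. For epoch $\ell\ge1$ and round $r\ge0$, set
$$t_\ell=2^{\ell+\gamma L},\qquad n_r=t_\ell\,2^{-\gamma|r-L|},\qquad a_r=2^{-(1+\alpha)r},$$
$$\delta_r=(n_ra_r^p)^{-1/2},\qquad \theta_r=\theta(1+|r-L|).$$
We suppress the dependence of $n_r$ and $\delta_r$ on $\ell$.

**Scores.** Suppose arm $i$ receives a fixed share of at least $a_r$ for $\lceil n_r\rceil$ periods. The average of $Y_{ti}/A_{ti}$ is then Gaussian with variance at most $\delta_r^2$. We add independent Gaussian noise to make its law exactly $N(\mu_i,\delta_r^2)$, and call the result a *score*.

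> **Algorithm 1: Slow Halving**
>
> Divide the resource equally for $\lceil t_1\rceil$ periods. Draw the incumbent uniformly at random. For each epoch $\ell=1,2,\dots$:
>
> 1. Set $D_{L+\ell}=[K]$.
> 2. For each round $r=L+\ell,\,L+\ell-1,\dots,1$:
>    - Give everything to the incumbent for $\lceil n_r\rceil$ periods, and form its score $X_0$.
>    - For another $\lceil n_r\rceil$ periods, give $a_r$ to each arm in $D_r$ and the remainder to the incumbent. Form scores $X_i$, $i\in D_r$.
>    - Say that $i$ *passes* if $X_i\ge X_0-\theta_r\delta_r$. Let $D_{r-1}$ consist of the $2^{r-1}$ passing arms with the highest scores, or of all passing arms if there are fewer.
> 3. If $D_0$ is nonempty, its arm becomes the incumbent.

The allocations are feasible because $|D_r|\le2^r$.

**Theorem 2.** *Let $\alpha\in[0,p]$ and $\lambda=K^{\alpha(1-b)}$. For every $T\ge1$, Algorithm 1 satisfies*
$$W_T\le C\lambda K^{1-b}\sqrt T,\qquad \rho_T\le CK^{2-2b}\lambda^{-(2b-1)/(1-b)}.$$
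*In particular, $\alpha=p$ gives $R_\pi(T,\mu)\le CK^{(2-2b)^2}R^*(T,\mu)$ for all $\mu$ and $T$.*

As $\alpha$ ranges over $[0,p]$, $\lambda$ ranges over $[1,K^{p^2/2}]$. For larger $\lambda$, part (i) of Theorem 1 is the stronger bound. The two theorems therefore match for every $\lambda\ge1$.

### 3.3 Analysis of Theorem 2

The algorithm treats labels symmetrically, so we order the arms with $0=\Delta_1\le\dots\le\Delta_K$.

**A Lower Bound on Every Instance.** For $s\ge0$ and a constant $\kappa\ge2$, define
$$U(s)=\max_{N\le K}\frac1N\sum_{i\le N}\min\Big\{s\Delta_i,\frac1{\Delta_i}\Big\},$$
$$m(s)=1+\Big\lfloor\max_{N\le K}\frac{N}{\kappa\,(1+(s\Delta_N^2)^q)}\Big\rfloor,\qquad \omega(s)=\Delta_{m(s)}.$$
Terms with $\Delta_i=0$ are zero. The function $U$ measures the cost of arms that cannot yet be told from the best. The index $m(s)$ is roughly the best rank that a search of $s$ periods can reach.

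Note that $U$ is nondecreasing, $U(s)\le\sqrt s$, and $\omega$ is nonincreasing. The definition of $m(s)$ also gives
$$\#\{i:\Delta_i\le y\}\le\kappa\, m(s)\,\big(1+(sy^2)^q\big)\quad\text{for all }y\ge0.\tag{1}$$

**Proposition 1.** *For a sufficiently large $\kappa$ depending only on $b$, and for all $\mu$ and $T$,*
$$R^*(T,\mu)\ge c\Big(\bar\Delta+U(T)+\int_0^T\omega(s)\,ds\Big).$$

We fix this $\kappa$ from now on.

**A Supermartingale for Halving.** In the next two lemmas we fix an epoch $\ell$ and condition on everything before it. Let $x$ be the gap of its incumbent.

**Lemma 2.** *Let $H\subseteq[K]$, and let $i$ have the smallest mean in $H$. With $0/0=0$, for every $0\le r\le L+\ell$,*
$$\mathbb E\,\frac{\mathbb I(i\in D_r)}{|D_r\cap H|}\le\frac1{|H|}.$$

With $H=[i]$, the lemma bounds the survival probability of arm $i$ by $2^r/i$. With $H=[m]\cup\{i\}$, it lets us bound the probability that $i$ displaces all of the best $m$ arms. The second use leads to the next result.

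**Lemma 3.** *There are constants $c_0\le1\le C_0$ such that the following holds for every sufficiently large constant $\theta\ge2C_0$. Put*
$$\omega_\ell=\min\big\{\omega(c_0t_\ell2^{-p^2L}),\ \delta_L\big\}.$$
*If $x\ge C_0\omega_\ell$, then with probability at least $7/8$ the set $D_0$ contains an arm of gap at most $C_0(\omega_\ell+\delta_0)$.*

**Sketch of the Proof of Theorem 2.** By Lemma 3, the expected gap of the incumbent shrinks by a factor of four per epoch, up to additive terms. The epochs only double in length. The total cost of the incumbents is therefore governed by those terms, which sum to at most $CK^{p^2}$ times the bound in Proposition 1. By Lemma 2, the remaining cost of the tournaments is at most $CK^{p-\alpha(1-p)}(\bar\Delta+U(T))$. The complete proof is in Appendix A.

## 4. Competitive Ratio for $b\le1/2$ and $b=1$

The remaining cases follow from the same instances and standard arguments.

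**Theorem 3.** *(i) If $0\le b\le1/2$ and $T\ge CK^3$, then $cK\log T\le\inf_\pi\rho_T(\pi)\le CK\log T$.*

*(ii) If $b=1$, then $\inf_\pi\rho_T(\pi)=1$ for every $T$.*

The phase transition of Chen and Li thus reappears in the ratio. The factor $\log T$ vanishes as soon as $b>1/2$, while the exponent of $K$ decreases continuously from one to zero.

## 5. Conclusion

For $1/2<b<1$, a gap-dependent guarantee for divisible resources can be brought within a factor of order $K^{(2-2b)^2}$ of the informed regret, and no closer. Reaching this factor requires slow exploration, which raises the worst-case regret by a factor of order $K^{2(1-b)^2}$.

Two questions remain. Lemma 2 uses the monotone likelihood ratio of Gaussian scores, and it would be useful to know which other noise families give the same exponent. Our constants are also not uniform in $b$, so the behavior of the ratio as $b$ approaches $1/2$ or $1$ jointly with $K$ and $T$ is open.

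## Appendix A. Proofs in Section 3

We begin with an expectation form of the median elimination argument of Even-Dar et al. (2006).

**Lemma 4.** *Let $|D|\le2k$. Give the arms in $D$ independent Gaussian scores with means $\mu_i$ and variances at most $\delta^2$, and let $g$ be a best arm in $D$. Let $D'\subseteq D$ be random. Suppose that on an event $\mathcal P$, either $g\in D'$ or $D'$ contains $k$ arms that outscore $g$. Then*
$$\mathbb E\big[(\min_{i\in D'}\Delta_i-\Delta_g)\,\mathbb I(\mathcal P)\big]\le2\delta.$$

*Proof.* If the quantity exceeds $z\ge0$, then $k$ arms with gaps above $\Delta_g+z$ outscore $g$. The expected number of such arms is at most $2k\,\Phi(-z/(\sqrt2\delta))$. Markov's inequality and integration over $z$ give the bound $2\delta/\sqrt\pi$. ∎

### Proof of Lemma 1

An informed policy knows $\mu^*$ and $\Delta$. A *trial* of an arm gives it the whole resource until the running sum $S_k$ of $Y-\mu^*+\Delta/2$ falls to $-1/\Delta$ or below.

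For an optimal arm, $e^{-\Delta S_k}$ is a martingale. The trial therefore ends with probability at most $1/e$. For an arm with gap in $[\Delta,2\Delta]$, the drift is at most $-\Delta/2$. The trial then outlasts $k\ge4/\Delta^2$ periods with probability at most $e^{-k\Delta^2/32}$, so its expected regret is at most $C/\Delta$.

On $\nu$, run successive trials on independently and uniformly drawn arms. Each trial lasts forever with probability at least $(1-1/e)/2$, and has expected regret at most $Cn/(K\Delta)$. This proves the first bound.

On $\nu^i$, choose the arm for each trial by a fresh tournament. In round $r=L,\dots,1$, the at most $2^r$ remaining arms share the resource equally for $\lceil C_1\Delta^{-2}2^{p(L+r)/2}\rceil$ periods. The $2^{r-1}$ arms with the best averages of $Y/A$ remain.

These averages have variance at most $\Delta^22^{-p(L-r)/2}/C_1$. For large $C_1$, Lemma 4 shows that the winner has expected gap at most $\Delta/2$. It is thus optimal with probability at least $1/2$. A tournament lasts at most $CK^p/\Delta^2$ periods, and the expected number of tournaments is at most $2/(1-1/e)$. This proves the second bound. ∎

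### Proof of Theorem 1

We use the divergence decomposition of Chen and Li (2023, Appendix A). If $\mu$ and $\mu'$ differ only at arm $i$, by $d$, then
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\mu'})=\frac{d^2}2\,\mathbb E_\mu\sum_{t\le T}A_{ti}^{2-2b}.\tag{2}$$
Let $1\le z\le T/(4K^p)$ and $\Delta=\sqrt{zK^p/T}\le1/2$, so that $\nu$ and all $\nu^i$ lie in $[0,1]^K$. We claim that
$$\max_iR_\pi(T,\nu^i)\le T\Delta/4\quad\Longrightarrow\quad\rho_T(\pi)\ge cK^pz^{1-q}.\tag{3}$$

Fix an arm $i$ of mean zero in $\nu$. Put $F=T^{-1}\sum_tA_{ti}\in[0,1]$ and $y=\mathbb E_\nu F$. Under $\nu^i$ all other arms have gap at least $\Delta$, so the hypothesis gives $\mathbb E_{\nu^i}F\ge3/4$. By (2) and Jensen's inequality, $\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu^i})\le2T\Delta^2y^p$. Pinsker's inequality now yields
$$3/4-y\le\sqrt{T\Delta^2y^p}.$$
Hence $y\ge1/4$ or $y^p\ge1/(4T\Delta^2)$. Since $T\Delta^2\ge1$, in both cases $y\ge(4T\Delta^2)^{-q}$. Summing over the $n$ arms,
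$$R_\pi(T,\nu)\ge4^{-q}\,\frac n\Delta\,(zK^p)^{1-q}.$$
Dividing by the first bound of Lemma 1 proves (3).

For (i), write $\rho=\rho_T(\pi)$. We may assume $\rho\le K^{p^2}$. By Lemma 1, $R_\pi(T,\nu^i)\le C_2\rho K^p/\Delta$ for a constant $C_2\ge1$. Take $z=4C_2\rho$, which is admissible because $T\ge CK^2$. The hypothesis of (3) holds, so $\rho\ge cK^p\rho^{1-q}$. That is, $\rho\ge cK^{p^2}$.

For (ii), note that $2(q-1)=(2b-1)/(1-b)$. If $\lambda>K^{p^2/2}$, the claim follows from (i). Otherwise take $z=16\lambda^2$. Then $W_T(\pi)\le T\Delta/4$, and (3) applies. ∎

### Proof of Proposition 1

Relabel the arms uniformly at random before running a policy. The resulting symmetric policy has, on $\mu$, the average of the original regrets over all relabelings. It therefore suffices to treat symmetric policies. Their first period costs exactly $\bar\Delta$.

Fix an integer $0\le s<T$, and draw an arm $J$ with probabilities $A_{s+1,i}$. The regret of period $s+1$ is $\mathbb E\Delta_J$. Fix $N$ with $\delta:=\Delta_N>0$.

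**Step one: few arms are well observed.** Embed the observations in continuous time. For $u\in(t-1,t]$, put $A_i(u)=A_{ti}$ and $dY_i=A_i\mu_i\,du+A_i^b\,dB_i$, with independent Brownian motions $B_i$. The policy still uses only the increments over whole periods. With all integrands set to zero when $A_i=0$, define
$$I_i(u)=\int_0^uA_i^{2-2b}\,dv,\qquad M_i(u)=\int_0^uA_i^{1-b}\,dB_i,$$
$$Z_i(u)=\int_0^uA_i^{1-2b}\,(dY_i-A_i\mu^*dv)=M_i(u)-\Delta_iI_i(u).$$
Let $\tau_i$ be the first time at which $\delta|Z_i|\ge1$ or $\delta^2I_i\ge1$. It is a function of the observed path and of the numbers $\mu^*$ and $\delta$.

Jensen's inequality and the resource constraint give
$$\sum_iI_i(s)^q\le s^q.\tag{4}$$
For $i\le N$, the event $\tau_i\le s$ requires $\delta^2I_i(s)\ge1/2$ or $\delta\sup_{u\le s}|M_i(u)|\ge1/2$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_{u\le s}|M_i(u)|^{2q}\le C\,\mathbb EI_i(s)^q$. By Markov's inequality and (4),
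$$\sum_{i\le N}\mathbb P(\tau_i\le s)\le C(s\delta^2)^q.\tag{5}$$

**Step two: swapping two arms.** Let $\mathcal F_u$ be generated by the observed path up to time $u$ and all internal randomness, including that used to draw $J$. By Girsanov's theorem, the density on $\mathcal F_u$ relative to the instance with all means equal to $\mu^*$ is
$$\prod_i\exp\big(-\Delta_iZ_i(u)-\Delta_i^2I_i(u)/2\big).$$
Take $i,j\le N$ and $\tau=\tau_i\wedge\tau_j\wedge s$. By path continuity, exchanging $\mu_i$ and $\mu_j$ changes the logarithm of this density at time $\tau$ by at most $2(1+1/2)=3$. Since the policy is symmetric, every event $E\in\mathcal F_\tau$ defined by the path and $J$ satisfies
$$\mathbb P(E)\le e^3\,\mathbb P(E\text{ with the labels }i,j\text{ exchanged}).\tag{6}$$

**Step three: the term $U(T)$.** Let $Q=\{\tau_l>s\text{ for all }l\le N\}$. By (5), there is $c_1>0$ such that $\mathbb P(Q)\ge1/2$ whenever $s\delta^2\le c_1$. Apply (6) to $Q\cap\{J=i\}$ and average over $i\le N$. This gives
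$$\mathbb P(Q,\,J=j)\ge e^{-3}\,\mathbb P(Q,\,J\le N)/N\quad\text{for all }j\le N.$$
Arms beyond $N$ have gap at least $\Delta_N$. Therefore
$$\mathbb E\Delta_J\ge\frac{e^{-3}}{2N}\sum_{i\le N}\Delta_i\quad\text{whenever }s\Delta_N^2\le c_1.$$
This is also trivially true when $\Delta_N=0$.

For an arbitrary $N$, apply it to the largest $N'\le N$ with $s\Delta_{N'}^2\le c_1$. We obtain
$$\mathbb E\Delta_J\ge\frac cN\sum_{i\le N}\Delta_i\,\mathbb I(s\Delta_i^2\le c_1).$$
Summing over $s=0,\dots,T-1$ and maximizing over $N$ gives $R^*\ge cU(T)$.

**Step four: the integral term.** Let $O=\{l\le N:\tau_l\le s\text{ or }l=J\}$. For distinct $i,j\le N$, the event $E=\{\tau_i=\tau\}\cup\{\tau=s,\ J=i\}$ belongs to $\mathcal F_\tau$, and
$$\{i\in O,\ j\notin O\}\subseteq E\subseteq\{i\in O\}.$$
By (6), $\mathbb P(i\in O,\,j\notin O)\le e^3\,\mathbb P(j\in O)$. Summing over $j$ gives
$$\mathbb P(i\in O,\ |O|\le N/2)\le2e^3\,\mathbb E|O|/N.$$
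Together with Markov's inequality and (5), this shows that for $1\le m\le N$,
$$\mathbb P(J\le m)\le\frac{2(1+e^3m)\,\mathbb E|O|}N\le\frac{C_3\,m\,(1+(s\Delta_N^2)^q)}N.$$

Set $\kappa=\max\{2,2C_3\}$. Suppose $\omega(s)>0$, so that $m:=m(s)-1\ge1$. Let $N$ attain the maximum in the definition of $m(s)$. Then $N\ge\kappa m(1+(s\Delta_N^2)^q)\ge m+1$, and in particular $\Delta_N>0$. The last display gives $\mathbb P(J\le m)\le1/2$, so $\mathbb E\Delta_J\ge\omega(s)/2$.

As $\omega$ is nonincreasing, summing over $s$ gives $R^*\ge\frac12\int_0^T\omega$. Averaging the three lower bounds completes the proof. ∎

### Proof of Lemma 2

Condition on everything before round $r$, and suppose $i\in D_r$. For $j\in D_r\cap H$, put $f_j=\mathbb I(j\in D_{r-1})/|D_{r-1}\cap H|$.

Fix such a $j\ne i$. Condition further on $X_0$, on the scores of all arms other than $i$ and $j$, and on the unordered pair $\{X_i,X_j\}=\{u,v\}$ with $u>v$. This determines $|D_{r-1}\cap H|$. If exactly one of the two arms survives, it is the one with score $u$. The conditional odds that this arm is $j$ are
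$$\exp\big((\mu_j-\mu_i)(u-v)/\delta_r^2\big)\ge1.$$
Hence $\mathbb Ef_i\le\mathbb Ef_j$. Since $\sum_jf_j\le1$, we get $\mathbb Ef_i\le1/|D_r\cap H|$.

The quotient in the lemma is therefore a supermartingale along the rounds. Its initial value is $1/|H|$. ∎

### Proof of Lemma 3

We have $\delta_r^2=2^{(1+\alpha)pr+\gamma|r-L|}/t_\ell$, and consequently
$$2^{p/4}\le\delta_{r+1}/\delta_r\le4.\tag{7}$$
Put $s=c_0t_\ell2^{-p^2L}$ and $\epsilon=\max\{\omega_\ell,4^{r_0}\delta_0\}$, where $c_0$ and the integer $r_0$ are chosen below. Let $m=m(s)$ if $\omega(s)\le\delta_L$, and $m=1$ otherwise. In both cases $\Delta_m\le\epsilon$.

Call round $r$ *coarse* if $\delta_r>\epsilon$, and *fine* otherwise. By (7), the coarse rounds come first and have $r>r_0$. If $D_r$ is nonempty, call its smallest index the *leader*, and write $B_r$ for the leader's gap. We bound the probabilities of three bad events.

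**Step one: losing all good arms.** Let $\mathcal E_1$ be the event that, in some coarse round $r$, the set $G=D_r\cap[m]$ is nonempty, the leader passes, and $D_{r-1}\cap[m]$ is empty.

In such a round, the highest score in $G$ passes but is not kept. So $2^{r-1}$ arms outside $[m]$ outscore all of $G$. This forces $r\le L$. Then $\delta_L\ge\delta_r>\omega_\ell$, and therefore $m=m(s)$.

For $i>m$, put $d_i=(\Delta_i-\Delta_m)/\delta_r\ge0$. Condition on $D_r$, with $i\in D_r$ and $|G|=k\ge1$. The probability that $i$ outscores all of $G$ is at most
$$\int\phi(z+d_i)\Phi(z)^k\,dz=\frac1{k+1}\,\mathbb E\,e^{-d_i\Lambda_{k+1}-d_i^2/2}\le\frac{e^{-d_i^2/4}}{k+1}.$$
Here $\Lambda_{k+1}$ is the maximum of $k+1$ independent standard Gaussians. The inequality holds because the expectation is nonincreasing in $k$ and equals $2\Phi(-d_i/\sqrt2)$ at $k=1$.

Now apply Markov's inequality, and then Lemma 2 with $H=[m]\cup\{i\}$. The probability that $\mathcal E_1$ occurs in round $r$ is at most
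$$\frac{2^{1-r}}{m+1}\sum_{i>m}e^{-d_i^2/4}\le\frac{2^{1-r}}{m+1}\sum_{j\ge0}e^{-j^2/4}\,\#\{i:\Delta_i\le(j+2)\delta_r\}\le C2^{-r}\big(1+(s\delta_r^2)^q\big).$$
The first inequality uses $\Delta_m\le\delta_r$, and the second uses (1).

Since $\alpha\le p$ and $r\le L$, we have $s\delta_r^2\le c_02^{pr-p^2(L-r)/2}$. Hence
$$\mathbb P(\mathcal E_1)\le C\sum_{r_0<r\le L}\big(2^{-r}+c_0^q\,2^{-p(L-r)/2}\big)\le C(2^{-r_0}+c_0^q).$$
Choose $r_0$ and $c_0$ to make this at most $1/24$.

**Step two: drifting in the fine rounds.** Sum $B_{r-1}-B_r\ge0$ over the fine rounds in which the leader exists and passes. By Lemma 4 and (7), the sum has expectation at most $2\sum_{\text{fine }r}\delta_r\le C\epsilon$. Choose $C_4$ so that the event $\mathcal E_2$ that the sum exceeds $C_4\epsilon$ has probability at most $1/24$.

Set $C_0=(1+C_4)4^{r_0}$. None of the constants so far depends on $\theta$.

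**Step three: rejecting the leader.** Let $\mathcal E_3$ be the event that, in some round, the leader has gap at most $x+\theta\delta_0/2$ and does not pass. In round $r$ this requires an $N(0,2\delta_r^2)$ variable to exceed $\theta_r\delta_r/2$. Thus $\mathbb P(\mathcal E_3)\le\sum_re^{-\theta_r^2/16}\le1/24$ for large $\theta$.

Finally, the assumptions $x\ge C_0\omega_\ell$ and $\theta\ge2C_0$ give
$$(1+C_4)\epsilon\le C_0(\omega_\ell+\delta_0)\le x+\theta\delta_0/2.$$
Outside the three events, induction over the rounds shows that the leader always passes. It stays in $[m]$ through the coarse rounds, and its gap never exceeds $(1+C_4)\epsilon$ afterwards. This includes the final set $D_0$. ∎

### Proof of Theorem 2

Every round has $n_r\ge1$, so epoch $\ell$ lasts between $2t_\ell$ and $Ct_\ell$ periods. At least $t_\ell$ periods precede it. Sums over $\ell$ below run over the epochs that start by period $T$. These have $t_\ell\le T$, and we charge them in full. Let $x_\ell$ be the gap of the incumbent in epoch $\ell$.

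**Step one: survival probabilities.** Define the deterministic quantities
$$w_{ri}=\frac{\min\{1,(\theta_r\delta_r/\Delta_i)^4\}}{\max\{i,2^r\}},\qquad V_{\ell r}=\sum_{i:\Delta_i>0}\Delta_iw_{ri}.$$
Condition on the past at the start of epoch $\ell$. We claim that for $0\le r<L+\ell$,
$$\mathbb P(i\in D_r)\le C2^rw_{ri}\quad\text{if }\Delta_i>2x_\ell\text{ or }0<\Delta_i\le\theta_r\delta_r.\tag{8}$$
Lemma 2 with $H=[i]$ gives $\mathbb P(i\in D_r)\le2^r/\max\{i,2^r\}$. This proves (8) when $\Delta_i\le32\theta_r\delta_r$.

Otherwise $\Delta_i>2x_\ell$, and $\Delta_i>4\theta_{r+1}\delta_{r+1}$ by (7). To pass round $r+1$, the arm then needs an independent $N(0,2\delta_{r+1}^2)$ variable to exceed $\Delta_i/4$. This has probability at most $C(\delta_r/\Delta_i)^4$. Multiplying by the bound for $\mathbb P(i\in D_{r+1})$ proves (8).

**Step two: the incumbents.** Keep the same conditioning. If $x_{\ell+1}>2x_\ell$, the new incumbent comes from $D_0$. So (8) gives
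$$\mathbb E\big[x_{\ell+1}\,\mathbb I(x_{\ell+1}>2x_\ell)\big]\le CV_{\ell0}.$$
If $x_\ell<C_0\omega_\ell$, it follows that $\mathbb Ex_{\ell+1}\le C(\omega_\ell+V_{\ell0})$.

Otherwise Lemma 3 applies. On its good event, the new incumbent lies in $D_0$. Its gap is at most $2C_0\omega_\ell$ or at most $2C_0\delta_0\le\theta_0\delta_0$. By (8), this event contributes at most $C(\omega_\ell+V_{\ell0})$ to $\mathbb Ex_{\ell+1}$. Its complement contributes at most $2x_\ell/8+CV_{\ell0}$. Combining the cases and removing the conditioning,
$$\mathbb Ex_{\ell+1}\le\tfrac14\,\mathbb Ex_\ell+C(\omega_\ell+V_{\ell0}).$$
Since $t_{\ell+1}=2t_\ell$ and $\mathbb Ex_1=\bar\Delta$, we obtain
$$\sum_\ell t_\ell\,\mathbb Ex_\ell\le CK^\gamma\bar\Delta+C\sum_\ell t_\ell(\omega_\ell+V_{\ell0}).\tag{9}$$

**Step three: decomposing the regret.** The initial equal division costs at most $CK^\gamma\bar\Delta$. In epoch $\ell$, the arms with gap at most $2x_\ell$ together cost at most $Ct_\ell x_\ell$. Any other arm is not the incumbent, so it receives only the shares $a_r$ of the rounds in which it takes part.

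In round $r=L+\ell$, these other arms cost at most $2n_ra_rK\bar\Delta\le2^{1+\gamma L-\gamma\ell}\bar\Delta$. The sum of this over $\ell$ is at most $CK^\gamma\bar\Delta$. In a round $r<L+\ell$, their expected cost is at most $Cn_ra_r2^rV_{\ell r}$ by (8). Write $\Sigma_r=\sum_\ell t_\ell V_{\ell r}$. With (9),
$$R_\pi(T,\mu)\le C\Big(K^\gamma\bar\Delta+\sum_\ell t_\ell\omega_\ell+\Sigma_0+\sum_{r\ge1}2^{-\gamma|r-L|-\alpha r}\,\Sigma_r\Big).\tag{10}$$

**Step four: summing.** The quantity $v_r=\theta_r^2t_\ell\delta_r^2=\theta_r^2\,2^{(1+\alpha)pr+\gamma|r-L|}$ does not depend on $\ell$. As the $t_\ell$ double, $\sum_\ell t_\ell\min\{1,(v/t_\ell)^2\}\le C\min\{T,v\}$ for every $v>0$. Taking $v=v_r/\Delta_i^2$ gives
$$\Sigma_r\le Cv_r\sum_i\frac{\min\{T\Delta_i/v_r,\ 1/\Delta_i\}}{\max\{i,2^r\}}\le C\theta_r\min\{1,2^{L-r}\}\,v_r\,U(T/v_r).\tag{11}$$
For the second inequality with $r\le L$, split the indices into $[1,2^r]$ and $L-r$ dyadic blocks. Each part contributes at most $2U(T/v_r)$ to the sum over $i$. For $r>L$, that sum is at most $K2^{-r}U(T/v_r)$.

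At $r=0$, (11) gives $\Sigma_0\le CL^3K^{p^2/2}U(T)\le CK^{p^2}U(T)$.

Put $\beta=p-\alpha(1-p)\in[p^2,p]$. By (11), the last sum in (10) is at most
$$C\sum_{r\ge1}\theta_r^3\,2^{\beta r}\min\{1,2^{L-r}\}\,U(T/v_r)\le C\min\big\{K^\beta U(T),\ K^{p/2}\sqrt T\big\}.$$
The first bound uses $U(T/v_r)\le U(T)$. The second uses $2^{\beta r}U(T/v_r)\le2^{pr/2}\sqrt T$. In each case the remaining terms decay geometrically on both sides of $r=L$, up to the polynomial factor $\theta_r^3$.

Next, $\omega$ is nonincreasing and $\omega_\ell\le\delta_L$. These facts give, respectively,
$$\sum_\ell t_\ell\omega_\ell\le2\int_0^T\omega(c_0u2^{-p^2L})\,du\le CK^{p^2}\int_0^T\omega(s)\,ds,$$
$$\sum_\ell t_\ell\omega_\ell\le2^{(1+\alpha)pL/2}\sum_\ell\sqrt{t_\ell}\le C\lambda K^{p/2}\sqrt T.$$

Substitute the first bound of each pair into (10). By Proposition 1,
$$R_\pi(T,\mu)\le CK^\beta\Big(\bar\Delta+U(T)+\int_0^T\omega\Big)\le CK^\beta R^*(T,\mu).$$
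Since $K^\beta=K^p\lambda^{-2(q-1)}$, this is the claimed ratio.

For $\mu\in[0,1]^K$, substitute the second bound of each pair instead. Use also $\bar\Delta\le1$ and $\Sigma_0\le CL^3K^{p^2/2}\sqrt T\le CK^{p/2}\sqrt T$. This gives $W_T\le C\lambda K^{p/2}\sqrt T$. ∎

## Appendix B. Proofs in Section 4

### Proof of Theorem 3

**(i) Upper bound.** For $b\le1/2$ we have $A^{2-2b}\le A$, so (4) holds with $q=1$. The first three steps of the proof of Proposition 1 then apply unchanged and give $R^*\ge c(\bar\Delta+U(T))$.

Run UCB with undivided allocations and confidence parameter $T^{-2}$. It plays a suboptimal arm $i$ at most $3+16\log T/\Delta_i^2$ times in expectation (Lattimore and Szepesvári, 2020, proof of Theorem 7.1). Its regret is therefore at most
$$3K\bar\Delta+16\log T\sum_i\min\{T\Delta_i,1/\Delta_i\}\le CK\log T\,\big(\bar\Delta+U(T)\big).$$

**(i) Lower bound.** Take $\nu$ and $\nu^i$ with $n=1$ and $\Delta=1/2$. Trials on uniformly drawn arms, as in the proof of Lemma 1, do not depend on $b$. They give $R^*(T,\nu)\le C/K$ and $R^*(T,\nu^i)\le CK$.

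By (2), $\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu^i})\le R_\pi(T,\nu)$. Apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ to $E=\{\sum_tA_{ti}>T/2\}$. This gives
$$R_\pi(T,\nu)+R_\pi(T,\nu^i)\ge\frac T8\,e^{-R_\pi(T,\nu)}.$$
We may assume $\rho_T(\pi)\le K\log T$. The left side is then at most $CK^2\log T$. For $T\ge CK^3$, this forces $R_\pi(T,\nu)\ge c\log T$, and so $\rho_T(\pi)\ge cK\log T$.

**(ii)** We use the classical optimality of selecting the largest sample mean (Bahadur, 1950). Reveal every $\mu_i+\xi_{ti}$ to the informed policy, which can only help it, and relabel $\mu$ uniformly at random. Let $S_i$ be the sum of the past observations of arm $i$.

The posterior weight of $\sigma$ is proportional to $\exp(\sum_i\mu_{\sigma(i)}S_i)$. Pair the permutations that differ by exchanging $i$ and $j$. This shows that if $S_i\ge S_j$, the posterior mean of arm $i$ is at least that of arm $j$. The observations do not depend on the shares, so following the largest $S_i$, with uniform tie-breaking, minimizes the average regret. This rule is symmetric, so its regret on $\mu$ is at most $R^*(T,\mu)$.

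When $b=1$, any positive share reveals $\mu_i+\xi_{ti}$. Fix $\eta\in(0,1)$. In period $t$, divide $\eta2^{-t}$ equally among the arms and give the rest to the arm chosen by the rule above. The regret is at most $R^*+\eta\bar\Delta\le(1+\eta)R^*$. Letting $\eta\downarrow0$ completes the proof. ∎
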